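# Single-Reward RLHF: A Short Proof of a Corrected Impossibility Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning from human feedback (RLHF) usually fits one reward to the pooled preferences of many users. The main theorem of Chakraborty et al. (2024) states that a distinctive group then suffers an alignment gap at least linear in its diversity. We show that this inequality is false as printed, already with one prompt and two responses. We then give a short proof of the correct inequality, which is quadratic in the diversity. The proof rests on the triangle inequality and one Taylor expansion. It gives the optimal constant and does not need linear rewards. It also yields the printed inequality above an explicit threshold, which cannot be lowered.

## 1. Introduction

RLHF aligns a language model by learning a reward from pairwise comparisons and then maximizing that reward under a KL penalty (Ouyang et al., 2022). When annotators disagree, the learned reward is a compromise. Several works show that this compromise need not reflect average utility (Siththaranjan et al., 2024; Procaccia et al., 2025; Shirali et al., 2025).

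Chakraborty et al. (2024) ask what the compromise costs a single group $u$. Their Theorem 1 states that

$$
\text{Align-Gap}\;\ge\;\frac{\lambda_\psi}{64\beta^2L_\pi}\cdot\frac{\epsilon(1-\eta(u))}{D^2}. \tag{1}
$$

Here $\eta(u)$ is the group's weight, $\epsilon$ measures its distinctiveness, $\beta$ is the KL coefficient, and $1/L_\pi$ is a lower bound on policy probabilities. The constants $\lambda_\psi$ and $D$ describe the features of a linear reward. Their argument passes through distances between preferences, parameters, rewards, log-policies and policies. This raises a question: *Is there a direct proof of (1)?*

There is no proof of (1) as printed, because it has counterexamples. We therefore answer a second question:

*What is the correct bound, and how simply can it be proved?*

Our contributions are as follows.

**(1) A short proof of the corrected theorem.** We prove $\text{Align-Gap}\ge 4\epsilon^2(1-\eta(u))^2/(\beta L_\pi)$ for arbitrary rewards, together with a version in terms of features (Theorem 1). The idea is to read both the preference mismatch and the alignment gap from one function, the log-ratio of the two policies.

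**(2) The range of validity of the printed bound.** We derive (1) when $\beta\epsilon(1-\eta(u))\ge\lambda_\psi/(256D^2)$ (Corollary 1). One family of examples shows that this threshold and our constants are optimal, and that each change we make to (1) is necessary (Proposition 1).

## 2. Preliminaries

The prompt set $\mathcal X$ and response set $\mathcal Y$ are finite. The prompt distribution $\mathcal P$ and the reference policy $\pi_{\rm ref}$ have full support.

**Reward modelling.** A comparison is a triple $z=(x,y_1,y_2)$ with $y_1\ne y_2$. A reward $r$ *models* a preference function $p$ if

$$
p(z)=\sigma\big(r(y_1,x)-r(y_2,x)\big),\qquad \sigma(t)=\frac1{1+e^{-t}},
$$

as in Bradley & Terry (1952). A reward is *linear* if it has the form $\langle\phi,\psi(y,x)\rangle$ for a fixed feature map $\psi$ with $\|\psi\|\le D$.

**RL fine-tuning.** For $\beta>0$, the objective is

$$
F_r(\pi)=\mathbb E_{x\sim\mathcal P}\Big[\mathbb E_{y\sim\pi(\cdot|x)}\,r(y,x)-\beta\,\mathrm{KL}\big(\pi(\cdot|x)\,\|\,\pi_{\rm ref}(\cdot|x)\big)\Big].
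$$

Define $\pi_r(y|x)=\pi_{\rm ref}(y|x)e^{r(y,x)/\beta}/Z_r(x)$, where $Z_r(x)$ normalizes. Averaging the identity $r-\beta\log(\pi/\pi_{\rm ref})=\beta\log Z_r-\beta\log(\pi/\pi_r)$ under $\pi$ gives

$$
F_r(\pi_r)-F_r(\pi)=\beta\,\mathbb E_{x\sim\mathcal P}\,\mathrm{KL}\big(\pi(\cdot|x)\,\|\,\pi_r(\cdot|x)\big). \tag{2}
$$

In particular, $\pi_r$ is the unique maximizer of $F_r$.

## 3. An Impossibility Result for a Single Reward

We define diversity in Section 3.1, convert it into a reward mismatch in Section 3.2, and bound the alignment gap in Section 3.3.

### 3.1 Diversity Among Groups

There are finitely many groups $k$, with weights $\eta(k)$ summing to one and preference functions $p_k^*$. The pooled preference is $p^*=\sum_k\eta(k)p_k^*$.

**Definition 1 (Diversity; Chakraborty et al., 2024).** Fix a distribution $\mu$ on comparisons, and put

$$
\mathrm{TV}(p,q)=\mathbb E_{z\sim\mu}|p(z)-q(z)|,\qquad \mathrm{Diversity}(i,j)=\mathrm{TV}(p_i^*,p_j^*).
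$$

Chakraborty et al. leave $\mu$ implicit. Their Appendix D works with a single comparison, which is the case of a point mass.

As they do, we fix groups $u$ and $j$ with

$$
\epsilon:=\mathrm{Diversity}(u,j)-\max_{k\ne u}\mathrm{Diversity}(k,j)>0,
$$

and assume that a reward $r^*$ models $p^*$ and a reward $r_u^*$ models $p_u^*$. We write

$$
\delta:=\epsilon(1-\eta(u)).
$$

### 3.2 From Diversity to Reward Mismatch

Let $\pi_{\rm RLHF}=\pi_{r^*}$ and $\pi_u^*=\pi_{r_u^*}$. Their scaled log-ratio is

$$
g(y,x):=\beta\log\frac{\pi_{\rm RLHF}(y|x)}{\pi_u^*(y|x)}=r^*(y,x)-r_u^*(y,x)-\beta\log\frac{Z_{r^*}(x)}{Z_{r_u^*}(x)}. \tag{3}
$$

**Lemma 1.** $\;\mathbb E_{\mu}\,|g(y_1,x)-g(y_2,x)|\ge4\delta$.

**Proof Sketch.** The triangle inequality gives $\mathrm{TV}(p_u^*,p^*)\ge\delta$, and $\sigma$ is $\frac14$-Lipschitz. The full proof is in Appendix B.

**Remark.** The last term of (3) depends only on the prompt, so it cancels in every comparison.

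### 3.3 From Reward Mismatch to the Alignment Gap

The alignment gap of group $u$ is

$$
\text{Align-Gap}:=F_{r_u^*}(\pi_u^*)-F_{r_u^*}(\pi_{\rm RLHF}).
$$

Following Appendix E of Chakraborty et al., let $L_\pi$ be any number such that $\pi_{\rm RLHF}(y|x)$ and $\pi_u^*(y|x)$ are at least $1/L_\pi$ for all $x,y$.

Their $\lambda_\psi$ is the least eigenvalue of $\sum_{x,y}\psi(y,x)\psi(y,x)^\top$. We use its centered, prompt-weighted counterpart

$$
\bar\lambda_\psi:=\lambda_{\min}\Big(\mathbb E_{x\sim\mathcal P}\sum_y\bar\psi(y,x)\bar\psi(y,x)^\top\Big),\qquad
\bar\psi(y,x):=\psi(y,x)-\frac1{|\mathcal Y|}\sum_{y'}\psi(y',x).
$$

**Theorem 1 (Corrected Impossibility Result).**

**(a)** If the prompt marginal of $\mu$ is $\mathcal P$, then for arbitrary rewards

$$
\text{Align-Gap}\;\ge\;\frac{4\,\epsilon^2(1-\eta(u))^2}{\beta L_\pi}.
$$

**(b)** If $r^*$ and $r_u^*$ are linear, then for every $\mu$

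$$
\text{Align-Gap}\;\ge\;\frac{2\bar\lambda_\psi}{\beta L_\pi}\cdot\frac{\epsilon^2(1-\eta(u))^2}{D^2}.
$$

**Proof Sketch.** By (2), the gap is a KL divergence. A Taylor expansion bounds it below by $\mathbb E_x\sum_y g^2/(2\beta L_\pi)$. Lemma 1 shows that $g$ cannot be small on both responses of a typical comparison. The full proof is in Appendix C.

**Remark.** The qualitative conclusion of Chakraborty et al. stands: the lower bound grows as a group becomes more distinctive or less represented. Part (a) reaches this conclusion without parameters, features or eigenvalues. Their hypothesis that one reward models $p^*$ is restrictive, because a mixture of Bradley–Terry models need not be Bradley–Terry (Shirali et al., 2025). Appendix C also treats an inexact fit and large response sets.

## 4. The Printed Bound: Where It Holds and Where It Fails

Comparing the right-hand side of (1) with those of Theorem 1 gives the following.

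**Corollary 1.** Suppose the rewards are linear.

1. If the prompt marginal of $\mu$ is $\mathcal P$ and $\beta\delta\ge\lambda_\psi/(256D^2)$, then (1) holds exactly as printed.
2. If $\beta\delta\ge1/128$, then (1) holds with $\bar\lambda_\psi$ in place of $\lambda_\psi$.
3. If $\beta\ge1/128$, then (1) holds with $\bar\lambda_\psi$ in place of $\lambda_\psi$ and $\delta^2$ in place of $\delta$.

**Proposition 1.**

1. Inequality (1) is false. It fails with one prompt, two responses, two groups, $\beta=1$ and $\eta(u)=1/5$.
2. The constants $4$ and $2$ in Theorem 1 cannot be increased. The thresholds in Corollary 1 cannot be lowered.
3. Replacing $\delta$ by $\delta^2$ does not repair (1), whatever constant replaces $64$. The resulting bound fails for small $\beta$ even when $\lambda_\psi=\bar\lambda_\psi$. It also fails at $\beta=1$ if the features are not centered.

**Proof Sketch.** Take two groups whose preferences cancel in the pool. Then $\pi_{\rm RLHF}$ is uniform, and the gap is explicit and of order $\delta^2/\beta$. The full proof is in Appendix D.

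**Remark.** The three failures correspond to three steps in Appendix E of Chakraborty et al.

- The last step squares $4D$ but not $\epsilon(1-\eta(u))$.
- The modulus of strong concavity is taken to be $1$, although the KL term carries a factor $\beta$.
- The partition functions are dropped in passing from log-policies to rewards.

In addition, their Lipschitz estimate for the logarithm, once squared, gives $L_\pi^{-2}$. Our Taylor expansion replaces both that estimate and strong concavity, and it gives the factor $L_\pi^{-1}$ that they state.

## 5. Conclusions

A single reward imposes on a distinctive group an alignment gap of at least $4\delta^2/(\beta L_\pi)$ when comparison prompts follow $\mathcal P$. This bound is sharp and has an elementary proof. The printed linear bound follows from it above a threshold and can fail below that threshold.

## Impact Statement

This note corrects a quantitative claim used to motivate group-aware alignment. It does not bear on the MaxMin-RLHF algorithm or its experiments.

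## Appendix A. Context of Related Works

**Diverse preferences.** The setting, the quantity $\epsilon$, and the triangle-inequality argument in Lemma 1 are due to Chakraborty et al. (2024). Part (b) of Theorem 1 also keeps their passage through $\|\phi^*-\phi_u^*\|$. We know of no earlier correction or alternative proof of their theorem. Mukherjee et al. (2025) study the statistical cost of the max-min objective. Gölz et al. (2025) and Brodkey et al. (2026) bound welfare ratios, which differ from the regularized gap considered here.

**KL-regularized objectives.** The formula for $\pi_r$ and identity (2) are standard; see Rafailov et al. (2023) and Hong et al. (2026, Lemma B.1). Bounding a KL divergence below by a squared log-ratio is a classical device; see Barron & Sheu (1991). Zhao et al. (2024) prove *upper* bounds on the gap that are quadratic in the reward error, up to a prompt-dependent shift. Zhu et al. (2023) remove such shifts by working with feature differences. Our contribution is to combine these tools into a short, sharp bound and to determine where (1) fails. The proofs below use no cited result.

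## Appendix B. Proof of Lemma 1

By the triangle inequality and convexity of the absolute value,

$$
\begin{aligned}
\mathrm{TV}(p_u^*,p^*)&\ge\mathrm{TV}(p_u^*,p_j^*)-\mathrm{TV}(p^*,p_j^*)\\
&\ge\sum_k\eta(k)\big[\mathrm{Diversity}(u,j)-\mathrm{Diversity}(k,j)\big]\;\ge\;\delta.
\end{aligned}
$$

The last step holds because the bracket vanishes for $k=u$ and is at least $\epsilon$ otherwise. Since $0<\sigma'\le\frac14$, equation (3) gives $|p^*(z)-p_u^*(z)|\le\frac14|g(y_1,x)-g(y_2,x)|$. Average over $\mu$. ∎

## Appendix C. Proof of Theorem 1

For $a,b>0$, Taylor's theorem for $\exp$ at $\log a$, evaluated at $\log b$, gives

$$
a\log\frac ab-a+b=\frac\xi2\log^2\frac ab\qquad\text{for some $\xi$ between $a$ and $b$.} \tag{4}
$$

Take $a=\pi_{\rm RLHF}(y|x)$ and $b=\pi_u^*(y|x)$, so that $\xi\ge1/L_\pi$ and $\log(a/b)=g(y,x)/\beta$. On summing over $y$, the terms $-a+b$ cancel. Hence (2) gives

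$$
\text{Align-Gap}\;\ge\;\frac1{2\beta L_\pi}\,\mathbb E_{x\sim\mathcal P}\sum_y g(y,x)^2. \tag{5}
$$

**(a)** Keep only the two compared responses. Then use $s^2+t^2\ge\frac12(s-t)^2$, Jensen's inequality and Lemma 1:

$$
\mathbb E_{x\sim\mathcal P}\sum_y g(y,x)^2\;\ge\;\tfrac12\,\mathbb E_\mu\big(g(y_1,x)-g(y_2,x)\big)^2\;\ge\;8\delta^2.
$$

Substitute this into (5).

**(b)** Write $r^*-r_u^*=\langle v,\psi\rangle$, where $v=\phi^*-\phi_u^*$ is the difference of the two parameters. By (3), $|g(y_1,x)-g(y_2,x)|\le2D\|v\|$, so Lemma 1 gives $\|v\|\ge2\delta/D$. Subtracting the mean over $y$ can only decrease a sum of squares. Therefore

$$
\mathbb E_{x\sim\mathcal P}\sum_y g(y,x)^2\;\ge\;\mathbb E_{x\sim\mathcal P}\sum_y\langle v,\bar\psi(y,x)\rangle^2\;\ge\;\bar\lambda_\psi\|v\|^2\;\ge\;\frac{4\bar\lambda_\psi\delta^2}{D^2}.
$$

Substitute this into (5). ∎

The following variants are not needed for the theorem.

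**Inexact fit.** Suppose $r^*$ models some $q$ with $\mathrm{TV}(q,p^*)\le\tau<\delta$. Then $\mathrm{TV}(p_u^*,q)\ge\delta-\tau$, so both parts hold with $\delta-\tau$ in place of $\delta$.

**Large response sets.** Since $L_\pi\ge|\mathcal Y|$, part (a) is weak when $\mathcal Y$ is large. Suppose that under $\mu$ we have $x\sim\mathcal P$, and that $y_1$ and $y_2$ each have conditional law $\nu(\cdot|x)$. If both policies are at least $\kappa\nu$, then $\xi\ge\kappa\nu(y|x)$ in (4). The argument for (a) now gives

$$
\text{Align-Gap}\;\ge\;\frac{\kappa}{4\beta}\,\mathbb E_\mu\big[g(y_1,x)^2+g(y_2,x)^2\big]\;\ge\;\frac{2\kappa\delta^2}{\beta}.
$$

**Uncentered features.** If $\nu$ is uniform, we may take $\kappa=|\mathcal Y|/L_\pi$ above. The matrix $\mathbb E_{x\sim\mathcal P}\sum_y\psi\psi^\top$ has trace at most $|\mathcal Y|D^2$. So in this case (b) also holds without centering.

## Appendix D. Proof of Proposition 1

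Take one prompt, responses $1,\dots,n$ with $n\ge2$, and uniform $\pi_{\rm ref}$. Use the scalar feature $\psi(1)=-1$ and $\psi(y)=1$ for $y\ge2$. Then

$$
D=1,\qquad\lambda_\psi=n,\qquad\bar\lambda_\psi=\frac{4(n-1)}n.
$$

Let $\mu$ be the point mass on $(y_1,y_2)=(2,1)$. Take two groups $u$ and $j$ with $0<\eta(u)<1$, and fix $0<\epsilon<\frac12$. Define their linear rewards by

$$
\sigma(2\phi_u^*)=\tfrac12+(1-\eta(u))\epsilon,\qquad\sigma(2\phi_j^*)=\tfrac12-\eta(u)\epsilon.
$$

Then $\mathrm{Diversity}(u,j)=\epsilon$ and $\mathrm{Diversity}(j,j)=0$, so this $\epsilon$ is the one in Section 3.1. The pooled preference equals $\frac12$ on every pair. Hence $\phi^*=0$ models it exactly, and $\pi_{\rm RLHF}$ is uniform.

**Part 1.** Take $n=2$, $\beta=1$, $\eta(u)=1/5$ and $\epsilon=1/800$, so that $\delta=10^{-3}$. Then $\pi_u^*=(\frac12-\delta,\frac12+\delta)$, and $L_\pi=3$ is admissible. By (2),

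$$
\text{Align-Gap}=-\tfrac12\log(1-4\delta^2)<2.1\times10^{-6}.
$$

The right-hand side of (1) is $\delta/96>10^{-5}$. Letting $\epsilon\to0$ defeats any other fixed value of $L_\pi$ and any fixed rescaling of $\lambda_\psi$.

**Part 2.** For general $n$ and $\beta$, we have $\tanh\phi_u^*=2\delta$. Put $s=\phi_u^*/\beta$. Identity (2) gives

$$
\text{Align-Gap}=\beta\log\Big(\frac1n\sum_y e^{s\bar\psi(y)}\Big).
$$

Fix $n$ and $\eta(u)$, and let $\delta\to0$ with $\delta/\beta\to0$. Then $s=(2+o(1))\delta/\beta\to0$. Choose the least admissible $L_\pi$, which tends to $n$. Since $\sum_y\bar\psi(y)=0$ and $\sum_y\bar\psi(y)^2=\bar\lambda_\psi$,

$$
\text{Align-Gap}=(1+o(1))\frac{\beta s^2\bar\lambda_\psi}{2n}=(2+o(1))\frac{\bar\lambda_\psi\delta^2}{\beta L_\pi}. \tag{6}
$$

This matches (b) for every $n$. It matches (a) for $n=2$, where $\lambda_\psi=\bar\lambda_\psi=2$.

For $n=2$, the first two thresholds of Corollary 1 both equal $1/128$. By (6), the gap divided by the right-hand side of (1) is $(128+o(1))\beta\delta$. Fix $0<\theta<1/128$, set $\delta=\theta/\beta$, and let $\beta\to\infty$. The ratio tends to $128\theta<1$, so neither threshold can be lowered. The third threshold is treated next.

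**Part 3.** Fix $\beta$ and $n$, and replace $\delta$ by $\delta^2$ in (1). By (6), the gap divided by the new right-hand side tends, as $\delta\to0$, to

$$
128\beta\,\frac{\bar\lambda_\psi}{\lambda_\psi}=\frac{512\beta(n-1)}{n^2}.
$$

For $n=2$ this equals $128\beta$. It is less than $1$ for $\beta<1/128$, which settles the third threshold, and it tends to $0$ with $\beta$. For $\beta=1$ it tends to $0$ as $n\to\infty$. ∎

The weighting by $\mathcal P$ in $\bar\lambda_\psi$ is also necessary. Splitting the prompt into $m$ equally likely copies leaves the gap, $\delta$ and $L_\pi$ unchanged, but multiplies the unweighted eigenvalue by $m$.
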